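# Convergence of the optimal Arnoldi method for spectra on closed curves

Claude

*Autonomous unpublished manuscript*

**Abstract** The optimal Arnoldi method of Huhtanen and Kotila uses a test space halfway between a Krylov subspace and its image. We determine for which spectra its Ritz values converge, whatever the starting vector. Suppose the matrix is diagonalizable, with eigenvector condition number at most $\kappa$, and its eigenvalues lie on a $C^2$ Jordan curve around the origin. Let distances be truncated at one. After $k$ steps, the distances of the Ritz values from the curve sum to $O(\log 2\kappa)$. An eigenvalue having weight $\beta$ in the starting vector is approximated within $O\big(\sqrt{\log(2\kappa)/k}+\log(1/\beta)/k\big)$. The constants depend only on the curve. The rate $k^{-1/2}$ is attained by normal matrices with spectrum on an off-centre circle. Classical and harmonic Ritz values satisfy neither estimate on any such curve. For spectra in a general compact set not containing the origin, a dichotomy is proved. If the set has empty interior and no hole other than one around the origin, its outer eigenvalues are found. Otherwise all the Ritz values can stay away from the spectrum.

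**Keywords** Optimal quotient · Optimal Arnoldi method · Ritz values · Cayley transformation · Zeros of polynomials

**Mathematics Subject Classification** 65F15, 15A18, 30C15, 42C05

## 1 Introduction

Suppose $M\in\mathbb C^{n\times n}$ is large and invertible, and its eigenvalues are to be approximated from the Krylov subspace
$$\mathscr K_k=\operatorname{span}\{b,Mb,\dots,M^{k-1}b\}$$
of a unit vector $b$. Once a $k$-dimensional test space $\mathscr Z$ is chosen, the approximations are the numbers $\theta$ satisfying
$$(M-\theta I)y\perp\mathscr Z\quad\text{for some nonzero } y\in\mathscr K_k. \tag{1.1}$$
The choice $\mathscr Z=\mathscr K_k$ gives the classical Ritz values, and $\mathscr Z=M\mathscr K_k$ gives the harmonic ones. Huhtanen and Kotila [12, Section 4] proposed the subspace that best approximates these two simultaneously. This is their optimal Arnoldi method, which for $k=1$ returns their optimal quotient. We call its approximations $\theta_1,\dots,\theta_k$ the *optimal Ritz values*. The method is illustrated in [12] by one experiment, and we know of no convergence analysis. This paper asks for which spectra the optimal Ritz values converge, and how fast, when nothing is assumed about $b$.

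For Hermitian matrices, convergence of Ritz values is well understood; see [14]. For general matrices, classical Ritz values can behave arbitrarily [4]. Normality is no remedy; see [15] for possible locations. For instance, for the cyclic shift started from a standard basis vector, they all equal zero until the last step [1, Section 3.3]. For unitary matrices, the isometric Arnoldi process repairs this by forcing the approximations onto the unit circle [8, 10]. That construction depends on the reflection symmetry of the circle.

We show that the optimal Arnoldi method does the corresponding job on every smooth curve around the origin, without knowing the curve. Assume
$$M=V\Lambda V^{-1}\quad\text{with $\Lambda$ diagonal and }\ \|V\|\|V^{-1}\|\le\kappa. \tag{1.2}$$
If $\ell$ is a unit left eigenvector for the eigenvalue $\lambda$, call $\beta=|\ell^*b|$ the *weight* of $\lambda$. When the eigenvalues lie on a $C^2$ Jordan curve $\Gamma$ enclosing the origin, we prove
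$$\sum_{j=1}^k\min\{1,\operatorname{dist}(\theta_j,\Gamma)\}\le C\log 2\kappa \tag{1.3}$$
and, for every eigenvalue $\lambda$ of weight $\beta>0$,
$$\min\Big\{1,\min_j|\lambda-\theta_j|\Big\}\le C\left(\sqrt{\frac{\log2\kappa}{k}}+\frac{\log(1/\beta)}{k}\right). \tag{1.4}$$
Here $C$ depends on $\Gamma$ alone; see Theorem 3.1. No spectral gaps are required, and nonnormality enters only logarithmically.

The rate $k^{-1/2}$ in (1.4) is attained by normal matrices when $\Gamma$ is a circle not centred at the origin. The dependence on $\kappa$ in both estimates is attained on the unit circle. Without rates, convergence holds on arbitrary Jordan curves around the origin, and Theorems 5.1 and 5.2 give a dichotomy for all compact sets avoiding the origin.[^1]

The proofs rest on two facts about the polynomial whose zeros are the $\theta_j$. It minimizes
$$\frac{\|p(M)b\|}{\sqrt{|p_0p_k|}}\quad\text{over } p(z)=p_0+\dots+p_kz^k,\ \ p_0p_k\ne0, \tag{1.5}$$
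and it divides a matrix element of the Cayley transformation of $M$.

With the maximum norm on the unit circle in the numerator, (1.5) is the height in the Erdős–Turán theorem on zeros of polynomials [5]. That theorem and its versions for curves [2] do not apply here, since $\|p(M)b\|$ need not control the maximum norm. The closest earlier result on locating Ritz values is Widom's lemma [20]. It bounds the number of zeros of orthogonal polynomials in compact subsets of the unbounded component of the complement of the support, but gives no control inside a hole. Counting eigenvalues as zeros of Cauchy transforms or perturbation determinants is a familiar technique; see [6, 9].

Section 2 derives the two facts. Section 3 proves (1.3) and (1.4), and Section 4 contains the lower bounds. General spectra, together with the failure of classical and harmonic Ritz values, are treated in Section 5.

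[^1]: The origin can be moved by shifting $M$. A pencil $(M,N)$ with $N$ invertible is covered by applying the results to $MN^{-1}$ and $Nb/\|Nb\|$, the search space being a Krylov subspace of $N^{-1}M$.

## 2 The optimal Arnoldi polynomial

We work in exact arithmetic and always assume $\dim\mathscr K_{k+1}=k+1$. Then $p\mapsto p(M)b$ identifies $\mathscr K_{k+1}$ with the space $\mathscr P_k$ of polynomials of degree at most $k$. In this section $M$ is any invertible matrix and $b$ need not be normalized.

### 2.1 Construction and an extremal property

Both $\mathscr K_k$ and $M\mathscr K_k$ are hyperplanes of $\mathscr K_{k+1}$. Denote their unit normals in $\mathscr K_{k+1}$ by $x_\infty$ and $x_0$ respectively. Thus $x_\infty$ is the next Arnoldi vector and $x_0$ is the normalized GMRES residual. Choose their phases so that $\varrho=x_0^*x_\infty\ge0$. The hyperplanes differ, so $\varrho<1$. Put
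$$w=\frac{x_0+x_\infty}{\sqrt{2+2\varrho}}=\chi(M)b,\qquad \chi\in\mathscr P_k. \tag{2.1}$$

Let $P_{\mathscr X}$ denote the orthogonal projector onto $\mathscr X$. The optimality condition [12, (4.3)] asks for $\mathscr Z$ maximizing $\operatorname{tr}P_{\mathscr Z}(P_{\mathscr K_k}+P_{M\mathscr K_k})$. Now
$$P_{\mathscr K_k}+P_{M\mathscr K_k}=2P_{\mathscr K_{k+1}}-x_0x_0^*-x_\infty x_\infty^*.$$
On $\mathscr K_{k+1}$ this operator has eigenvalues $2,\dots,2,1+\varrho,1-\varrho$, the last with eigenvector $w$. Hence the optimal test space is the orthogonal complement of $w$ in $\mathscr K_{k+1}$.

If $\varrho=0$ there is a tie. Algorithm 6 of [12] then returns the complement of a vector (2.1) for some choice of phases. Our results hold for every such choice.

**Proposition 2.1** *The polynomial $\chi$ has degree $k$ and $\chi(0)\ne0$. Its zeros, with multiplicities, are the optimal Ritz values.*

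*Proof* We have $x_\infty^*w=x_0^*w=\sqrt{(1+\varrho)/2}\neq0$. So $w$ belongs to neither hyperplane, which is the first claim. The operator whose eigenvalues solve (1.1) is $M$ followed by the projection onto $\mathscr K_k$ along $w$. On $\mathscr P_{k-1}$ this is multiplication by $z$ modulo $\chi$, whose characteristic polynomial is a multiple of $\chi$. ∎

Linear combinations of the two normals were used by Sleijpen and van der Vorst to stabilize BiCGstab methods [19]. If $M$ is unitary, $\chi$ is a para-orthogonal polynomial [13], so we have an instance of the isometric Arnoldi process. In general, $\chi$ is characterized by a quadrature formula.

**Proposition 2.2** *For $p\in\mathscr P_k$ and $f=p/\chi$,*
$$w^*p(M)b=\frac{f(0)+f(\infty)}2\qquad\text{and}\qquad |f(0)-f(\infty)|\le2\|p(M)b\|. \tag{2.2}$$
*Conversely, let $\chi$ be any polynomial of degree $k$ with $\chi(0)\neq0$ such that $w=\chi(M)b$ is a unit vector. If (2.2) holds for all nonzero $p\in\mathscr P_k$, with strict inequality, then the zeros of $\chi$ are the optimal Ritz values.*

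*Proof* The polynomial $p-f(\infty)\chi$ has degree less than $k$, and $p-f(0)\chi$ vanishes at the origin. Therefore
$$x_a^*p(M)b=\sqrt{\tfrac{1+\varrho}2}\,f(a),\qquad a\in\{0,\infty\}. \tag{2.3}$$
Adding these two identities gives the equality in (2.2). Subtracting them gives the inequality, because $\|x_0-x_\infty\|^2=2-2\varrho\le2+2\varrho$.

For the converse, let $e\in\mathscr K_{k+1}$ represent the functional $p(M)b\mapsto(f(0)-f(\infty))/2$. Then $\|e\|<1$, and taking $p=\chi$ shows $e\perp w$. The vectors $w+e$ and $w-e$ represent $f(0)$ and $f(\infty)$, so they are normals of $M\mathscr K_k$ and $\mathscr K_k$. They have equal lengths, and their inner product is $1-\|e\|^2>0$. Their normalized sum is $w$, which is therefore the vector (2.1). ∎

**Corollary 2.1** *The polynomial $\chi$ minimizes (1.5).*

*Proof* The largest eigenvalue of $x_0x_0^*+x_\infty x_\infty^*$ is $1+\varrho$. Hence (2.3) gives
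$$|f(0)f(\infty)|\le\tfrac12\big(|f(0)|^2+|f(\infty)|^2\big)\le\|p(M)b\|^2,$$
with equality for $p=\chi$. ∎

### 2.2 A secular function

For $z$ outside the spectrum, set
$$\mathcal C(z)=(M+zI)(M-zI)^{-1}\qquad\text{and}\qquad m(z)=w^*\mathcal C(z)w .$$
Whatever $k$ and $b$ are, the rational function $m$ satisfies
$$m(0)=1\qquad\text{and}\qquad m(\infty)=-1. \tag{2.4}$$

**Theorem 2.1** *Every optimal Ritz value outside the spectrum is a zero of $m$, of at least the same multiplicity. Moreover, for $p\in\mathscr P_k$ and $z$ outside the spectrum,*
$$|p(z)|\,|m(z)|\le|\chi(z)|\,\big(\|\mathcal C(z)\|+1\big)\,\|p(M)b\|. \tag{2.5}$$

*Proof* Let $f=p/\chi$, and assume first that $z\chi(z)\ne0$. The function
$$\tilde p(t)=\frac{t+z}{t-z}\big(p(t)-f(z)\chi(t)\big)$$
belongs to $\mathscr P_k$. The values of $\tilde p/\chi$ at $0$ and $\infty$ are $f(z)-f(0)$ and $f(\infty)-f(z)$. Applying the equality in (2.2) to $\tilde p$ gives
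$$p(z)m(z)=\chi(z)\left(w^*\mathcal C(z)p(M)b+\frac{f(0)-f(\infty)}2\right).$$
By continuity this holds everywhere outside the spectrum. Taking $p=1$ proves the first claim. The inequality in (2.2) then yields (2.5). ∎

The normalization (2.4) limits the number of zeros of $m$ in regions connected to either $0$ or $\infty$. In turn, (2.5) says that $\chi$ grows almost as fast as any polynomial of its degree wherever $m$ is not small.

## 3 Convergence on smooth curves

Let $\Gamma$ be a $C^2$ Jordan curve enclosing the origin. Assume (1.2), with the spectrum contained in $\Gamma$, and let $\|b\|=1$. In this section $c$ and $C$ denote positive constants depending only on $\Gamma$. We write
$$L=\log2\kappa,\qquad d(z)=\min\{1,\operatorname{dist}(z,\Gamma)\}.$$

Denote by $\Omega_0$ and $\Omega_\infty$ the interior and exterior of $\Gamma$ in the Riemann sphere. For $a\in\{0,\infty\}$, let $\varphi_a$ map $\Omega_a$ conformally onto the unit disk with $\varphi_a(a)=0$. Put $g_a=-\log|\varphi_a|$, and let $\omega_a$ be the harmonic measure of $\Omega_a$ at $a$. We need three classical facts.

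1. By the Kellogg–Warschawski theorem [16, Section 3.3], $\varphi_a'$ extends to $\Gamma$ without zeros and is Hölder continuous there with exponent $1/2$. In particular, $\omega_a$ is comparable to arc length, and $cd\le1-|\varphi_a|\le Cd$ on $\Omega_a$.

2. If $|\zeta_i|=1$, then by the Kolmogorov–Smirnov theorem [3],
$$\int_{|\zeta|=1}\Big|\sum_i\frac{c_i}{\zeta_i-\zeta}\Big|^{1/2}|d\zeta|\le C\Big(\sum_i|c_i|\Big)^{1/2}.$$

3. Since $\Gamma$ has bounded rotation, its Faber polynomials $F_k$ are uniformly bounded on $\Gamma$ [7, Chapter I, §6].

By the maximum principle, the last fact gives $|F_k-\varphi_\infty^{-k}|\le C$ on $\Omega_\infty$. Let $g=g_\infty$ on $\Omega_\infty$ and $g=0$ elsewhere. Using either $p=1$ or a multiple of $F_k$, we obtain
$$\max\{|p(z)|:\ p\in\mathscr P_k,\ |p|\le1\text{ on }\Gamma\}\ge c\,e^{kg(z)}. \tag{3.1}$$

**Lemma 3.1** *For $a\in\{0,\infty\}$ there is a nonnegative superharmonic function $v_a$ on $\Omega_a$ such that $\log|m|\ge-v_a$ and*
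$$\sum_{\theta_j\in\Omega_a}g_a(\theta_j)\le v_a(a)\le CL.$$

*Proof* By (1.2) and the Cauchy–Schwarz inequality,
$$m(z)=-1+2\sum_i\frac{\nu_i\lambda_i}{\lambda_i-z},\qquad \sum_i|\nu_i|\le\kappa,$$
where the $\lambda_i\in\Gamma$ are the eigenvalues. For $t,z\in\Gamma$, the first fact gives
$$\frac1{t-z}=\frac{\varphi_0'(t)}{\varphi_0(t)-\varphi_0(z)}+O\big(|t-z|^{-1/2}\big).$$
The remainder is integrable in $z$ over $\Gamma$, uniformly in $t$. The second fact applies to the sum of the main terms. Consequently $\int|m|^{1/2}d\omega_a\le C\kappa^{1/2}$. By concavity of the logarithm,
$$\int\log^+|m|\,d\omega_a\le2\log\Big(1+\int|m|^{1/2}d\omega_a\Big)\le CL .$$

The function $m$ is rational and has no poles in $\Omega_a$. The Poisson–Jensen formula therefore gives $\log|m|=h_a-v_a$. Here $h_a$ is the Poisson integral of $\log^+|m|$, while $v_a$ is the Poisson integral of $\log^-|m|$ plus the Green potential of the zeros of $m$ in $\Omega_a$. By (2.4), $v_a(a)=h_a(a)\le CL$. By Theorem 2.1, the zeros of $m$ include the $\theta_j\in\Omega_a$, and each of these contributes $g_a(\theta_j)$ to $v_a(a)$. ∎

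**Theorem 3.1** *Let $M$ satisfy (1.2) and have its spectrum on a $C^2$ Jordan curve $\Gamma$ enclosing the origin. Then (1.3) and (1.4) hold for every unit starting vector and at every step before breakdown, with $C$ depending only on $\Gamma$.*

*Proof* Since $g_a\ge1-|\varphi_a|\ge cd$, the estimate (1.3) follows from Lemma 3.1.

For (1.4), fix a small $r_0\in(0,1)$ depending on $\Gamma$. Put
$$r=\min\{r_0,\min_j|\lambda-\theta_j|\}.$$
We may assume $r>0$. Let $D$ be the open disk of radius $r$ about $\lambda$, and denote the area mean over $D$ by $\langle\cdot\rangle$. We have $|\chi(\lambda)|\beta=|\ell^*w|\le1$. Since $\log|\chi|$ is harmonic in $D$,
$$\langle\log|\chi|\rangle=\log|\chi(\lambda)|\le\log(1/\beta). \tag{3.2}$$

For $z\in D\setminus\Gamma$ we have $\|\mathcal C(z)\|+1\le C\kappa/d(z)$. Also $\|p(M)b\|\le\kappa\max_\Gamma|p|$. Combining (2.5), (3.1) and Lemma 3.1 yields
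$$\log|\chi(z)|\ge kg(z)-v(z)-\log\frac{C\kappa^2}{d(z)}, \tag{3.3}$$
where $v=v_a$ on $\Omega_a$. We average the three terms on the right.

For $r_0$ small, $D$ contains a disk of radius $r/4$ which lies in $\Omega_\infty$ at distance at least $r/4$ from $\Gamma$. Hence $\langle g\rangle\ge cr$.

The map $\varphi_a$ takes $D\cap\Omega_a$ into the annulus $1-Cr<|\zeta|<1$, and $|\varphi_a'|\ge c$ on $D\cap\Omega_a$. By superharmonicity, the mean of $v_a\circ\varphi_a^{-1}$ over any circle about the origin is at most $v_a(a)$. Thus the integral of $v$ over $D$ is at most $CrL$, so that $\langle v\rangle\le CL/r$.

Finally, the set $\{z\in D:d(z)<s\}$ has area at most $Crs$ for $s\le r$. So the mean of the last term is at most $CL+\log(1/r)\le CL/r$.

Together with (3.2), these bounds give
$$ckr\le\log(1/\beta)+\frac{CL}r .$$
Therefore $r\le C\big(\sqrt{L/k}+\log(1/\beta)/k\big)$. The left-hand side of (1.4) is at most $r/r_0$, which completes the proof. ∎

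In particular, let $0<\varepsilon<1$, and suppose all weights are at least a fixed negative power of $n$. Then $O(\varepsilon^{-2}\log2\kappa+\varepsilon^{-1}\log n)$ steps place an optimal Ritz value within $\varepsilon$ of every eigenvalue.

## 4 Sharpness of the estimates

When $M$ is unitary and the spectral measure of $b$ is uniform, the optimal Ritz values are spaced $2\pi/k$ apart. One might therefore expect the square root in (1.4) to be an artefact of the proof. It is not. Both constructions below use a bounded function that is exponentially small near a boundary point.

**Lemma 4.1** *Let $\sigma>0$ and assume $r=\sqrt{\sigma/(10k)}\le1/8$. Put $R=1+4r$, $\psi(u)=(R-u)/(R+u)$ and $\Delta=\{u:|u+1|\le r\}$.*

*(a) We have $|e^{-\sigma\psi}|\le1$ for $|u|<R$. On $\Delta$ we have $|e^{-\sigma\psi}|\le e^{-2kr}$ and $|u|^k\ge e^{-3kr/2}$.*

*(b) If $F$ is analytic with $|F|\le B$ for $|u|<R$, then its Taylor polynomial of degree $k-1$ differs from $F$ by at most $Be^{-2kr}/(2r)$ for $|u|\le1+r$.*

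*Proof* We have $\operatorname{Re}\psi=(R^2-|u|^2)/|R+u|^2$. On $\Delta$ this is at least $6r/(5r)^2\ge1/(5r)$, and $\sigma/(5r)=2kr$. Also $1-r\ge e^{-3r/2}$. This proves (a). For (b), sum Cauchy's estimates using $(1+r)/R\le1-2r$. ∎

### 4.1 Normal matrices

**Theorem 4.1** *Let $0<a<1$. There is $c>0$ such that, for all large $k$, there are a normal matrix with spectrum on the circle $|z+a|=1$ and a unit starting vector with the following properties. Every eigenvalue has weight at least $c/\sqrt k$, and some eigenvalue is at distance at least $c/\sqrt k$ from all the optimal Ritz values at step $k$.*

*Proof* We take $M=U-aI$ with $U$ unitary and use the variable $u=z+a$. Constants may depend on $a$. Put $\gamma=\sqrt{(1-a)/(1+a)}<1$ and
$$\tau(u)=-\frac{\sqrt{1-a^2}}{1-au},\qquad S_0(u)=\gamma\,\frac{u-a}{1-au}.$$
Then $|S_0|=\gamma$ on the unit circle, $\tau(-1)=-\gamma$, and
$$S_0(u)-\tau(u)=\gamma\,\frac{1+u}{1-au}.$$
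With the notation of Lemma 4.1, define
$$G=e^{\sigma(\psi(a)-\psi)},\qquad F=\tau+G(S_0-\tau)=S_0+(G-1)(S_0-\tau).$$

For $|u|=1$ we have $|1+u|\le|R+u|$, so $|1+u||\psi(u)|\le3$. Since $0<\psi(a)<1$, it follows that $|G-1||1+u|\le5\sigma e^\sigma$ there. Fix $\sigma=\sigma(a)$ so small that $|F|\le(1+2\gamma)/3$ on the unit circle.

For large $k$, the function $F$ is bounded in $|u|<R$ independently of $k$. It has real Taylor coefficients, and $F(a)=0$. Its Taylor polynomial of degree $k-1$ thus has the value $O(a^k)$ at $a$. Subtract this value and call the resulting polynomial $S$. By Lemma 4.1, for large $k$,
$$S(a)=0,\qquad |S|\le\frac{2+\gamma}3\ \text{ on }|u|=1,\qquad S-\tau=O\big(r^{-1}e^{-2kr}\big)\ \text{ on }\Delta. \tag{4.1}$$

Set $\phi(u)=u^k+S(u)$ and $P(u)=1+u^kS(1/u)$. On the closed unit disk, $(1-\gamma)/3\le|P|\le2$. Hence $\phi$ is the orthonormal polynomial of degree $k$ for the Bernstein–Szegő measure
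$$d\mu=\frac{|du|}{2\pi|P(u)|^2}$$
on the unit circle. By the Christoffel–Darboux formula [18, Section 2.2], the reproducing kernel $K$ of $\mathscr P_k$ in $L^2(\mu)$ satisfies
$$K(u,a)=\frac{P(a)P(u)-au\,\phi(a)\phi(u)}{1-au}.$$

Szegő quadrature [13, 18] provides a measure with $k+1$ atoms $u_i$ on the unit circle, one of them at $-1$, which defines the same inner product on $\mathscr P_k$. Its masses are $1/K(u_i,u_i)$. These are comparable to $1/k$, because the density of $\mu$ is bounded above and below. Let $U=\operatorname{diag}(u_i)$, and let $b$ be the normalized vector of square roots of the masses. All weights are then at least $c/\sqrt k$.

The normals $x_\infty$ and $x_0$ correspond to $\phi$ and $K(\cdot,a)/\sqrt{K(a,a)}$. Their inner product is $\phi(a)=a^k>0$. Thus, in the variable $u$, the polynomial $\chi$ is a multiple of
$$\tilde\chi=\phi+K(\cdot,a)/\sqrt{K(a,a)}.$$
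On $\Delta$, both $P$ and $\phi$ are $O((1+r)^k)=e^{O(\sqrt k)}$. Moreover, $P(a)\ge(1-\gamma)/3$. It follows that
$$\tilde\chi(u)=\phi(u)-\tau(u)P(u)+O(a^{k/2})=u^k\big(1-\tau(u)S(1/u)\big)+\big(S(u)-\tau(u)\big)+O(a^{k/2}).$$

Let $|u+1|\le r/2$, so that $u$ and $1/u$ both lie in $\Delta$. Since $kr$ is a constant multiple of $\sqrt k$, (4.1) and Lemma 4.1(a) show that
$$u^{-k}\tilde\chi(u)\longrightarrow1-\gamma^2\ne0$$
uniformly as $k\to\infty$. For large $k$ there is therefore no optimal Ritz value within $r/2$ of the eigenvalue $-1-a$. ∎

In this example the second term of (1.4) is $O(k^{-1}\log k)$, so the first term cannot be reduced in order.

### 4.2 Dependence on the condition number

**Theorem 4.2** *Let $\kappa\ge30$ and $k\ge2000\log\kappa$. For each of the following statements there are a unit starting vector and a matrix satisfying (1.2), with spectrum on the unit circle, for which it holds.*

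*(a) The left-hand side of (1.3) is at least $\frac12\log\kappa$.*

*(b) An eigenvalue of weight at least $(\kappa(k+1))^{-1/2}$ is at distance at least $\sqrt{\log(\kappa/4)/(20k)}$ from all the optimal Ritz values.*

*Proof* Let $M$ act on $\mathscr P_k$ as multiplication by $u$ modulo $u^{k+1}-(-1)^{k+1}$. It is unitary for the Euclidean norm $\|\cdot\|_2$ of the coefficients, and evaluation at $-1$ is a left eigenvector.

Given $s\in\mathscr P_{k-1}$ with $s(0)\ne0$, use instead the inner product making $s,u,\dots,u^k$ orthonormal. Take $b=1/\|1\|$. The normals are $u^k$ and $s$, so $\chi$ is a multiple of $u^k+e^{i\alpha}s$ for some real $\alpha$. Also, (1.2) holds with the condition number of this change of basis.

For (a), take the constant $s=1/\kappa$. All zeros of $\chi$ have modulus $\kappa^{-1/k}$, and $k(1-\kappa^{-1/k})\ge\frac12\log\kappa$.

For (b), put $\sigma=\frac12\log(\kappa/4)\ge1$, so that $r\le1/200$ in Lemma 4.1. Let $s$ be the Taylor polynomial of degree $k-1$ of $e^{\sigma(1-\psi)}$. Then $s(0)=1$ and $\|s\|_2\le e^\sigma$. The change of basis and its inverse have norms at most $1+\|s-1\|_2\le2e^\sigma$, so (1.2) holds.

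On $\Delta$, Lemma 4.1 gives
$$|s(u)|\le e^\sigma r^{-1}e^{-2kr}<e^{-3kr/2}\le|u|^k .$$
The strict inequality holds because $\sigma+\log(1/r)<\sigma/(20r)=kr/2$. So $\chi$ has no zeros in $\Delta$.

Evaluation at $-1$ has squared norm $|s(-1)|^2+k\le k+1$, while $\|1\|=\|s\|_2\le e^\sigma$. This gives the bound on the weight. ∎

## 5 Spectra in general compact sets

Let $E\subset\mathbb C\setminus\{0\}$ be compact. Denote by $\Omega_0$ and $\Omega_\infty$ the components of its complement in the Riemann sphere that contain $0$ and $\infty$. They may coincide. Put $\Omega=\Omega_0\cup\Omega_\infty$.

The set $\Omega$ is dense exactly when $E$ has empty interior and no hole other than one containing the origin. This condition decides whether the method converges. It holds for every Jordan curve around the origin, and in that case the outer boundary $\partial\Omega_\infty$ is the whole curve.

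### 5.1 Convergence

**Theorem 5.1** *Assume $\Omega$ is dense, and let $\varepsilon>0$. There is $C=C(E,\varepsilon)$ such that the following hold whenever $\|b\|=1$, the matrix $M$ satisfies (1.2), and all its eigenvalues are within $1/C$ of $E$.*

*(a) At most $C\log2\kappa$ optimal Ritz values are farther than $\varepsilon$ from the spectrum.*

*(b) Let $\lambda$ be an eigenvalue of weight $\beta>0$ within $1/C$ of $\partial\Omega_\infty$. If $k\ge C\log(2\kappa/\beta)$, then some optimal Ritz value is within $\varepsilon$ of $\lambda$.*

*Proof* (a) Write $E$ as a finite union of compact pieces of diameter at most $\varepsilon/4$. Suppose the eigenvalues are within $\eta\le\varepsilon/4$ of $E$. Let $E'$ be the union of the pieces that come within $\eta$ of the spectrum. There are only finitely many possibilities for $E'$.

The Ritz values to be counted lie in
$$X=\{z:\operatorname{dist}(z,E')\ge\varepsilon/2\}\cup\{\infty\}.$$
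Every component of the complement of $E'$ meets the dense set $\Omega$, and hence contains $0$ or $\infty$. Thus $X$ is covered by at most two smoothly bounded domains, each containing $0$ or $\infty$, whose closures avoid $E'$.

Fix these domains for each possible $E'$, and then take $\eta$ small enough. On their closures, $m$ is analytic with $|m|\le C\kappa$. By (2.4) and Jensen's formula, $m$ has at most $C\log2\kappa$ zeros in $X$. Now apply Theorem 2.1.

(b) Suppose the claim fails for each $C=i$, where $i$ runs through the large integers. Index the corresponding data by $i$. Then $k_i\to\infty$ and $k_i^{-1}\log(2\kappa_i/\beta_i)\to0$. Passing to a subsequence, assume $\lambda_i\to\lambda\in\partial\Omega_\infty$. Let $D$ be the open disk of radius $\varepsilon/2$ about $\lambda$.

For large $i$, the zeros of $\chi_i$ are at distance at least $\varepsilon/4$ from $D$. So
$$h_i=k_i^{-1}\log|\chi_i|$$
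is harmonic in $D$, with gradient bounded by $4/\varepsilon$. Along a subsequence, $h_i-h_i(\lambda_i)$ converges uniformly in $D$ to a harmonic function $h$ with $h(\lambda)=0$. As in (3.2), $\limsup h_i(\lambda_i)\le0$.

On each compact subset of $\Omega$, the subharmonic functions $k_i^{-1}\log|m_i|$ are eventually defined and bounded above by $o(1)$. They vanish at $0$ and $\infty$. By the compactness theorem for subharmonic functions [11, Theorem 4.1.9], a subsequence converges locally in $L^1$ to a subharmonic function that is nonpositive and vanishes at these two points. By the maximum principle this limit is zero. After passing to a further subsequence, the convergence holds almost everywhere in $\Omega$.

Taking $p=1$ in (2.5) now gives $h\ge0$ almost everywhere in $D\cap\Omega$. This open set is dense in $D$, so $h\ge0$ throughout $D$. Since $h(\lambda)=0$, we conclude that $h\equiv0$.

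Choose $z_0\in D\cap\Omega_\infty$. By Runge's theorem there is a polynomial $P$ with $|P|<1$ on $E$ and $|P(z_0)|>1$. For large $i$, also $|P|<1$ on the spectrum of $M_i$. Taking $p=P^{\lfloor k_i/\deg P\rfloor}$ in (2.5) gives
$$h\ge\frac{\log|P|}{\deg P}>0$$
almost everywhere near $z_0$. This is a contradiction. ∎

### 5.2 Prescribing the Ritz values

Any positive measure $\mu$ with infinite compact support can be realized by a normal matrix in the following sense. By Carathéodory's theorem, there is a positive measure with at most $(k+1)^2$ atoms in the support of $\mu$ having the same moments $\int z^i\bar z^j\,d\mu$ for $0\le i,j\le k$. Put the atoms on the diagonal of $M$ and the square roots of their masses in $b$. Then
$$\|p(M)b\|^2=\int|p|^2d\mu\qquad\text{for all } p\in\mathscr P_k.$$
Normalizing $b$ does not change any Ritz values, and afterwards some eigenvalue has weight at least $1/(k+1)$.

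**Theorem 5.2** *Assume $\Omega$ is not dense. Then any $k$ points outside its closure, repetitions allowed, are the optimal Ritz values at step $k$ for some starting vector and some normal matrix with spectrum in $\partial\Omega\subset E$.*

*Proof* Let $\chi$ be the monic polynomial with the prescribed zeros. The complement of $\Omega$ contains a disk. Hence the harmonic measures $\omega_0$ and $\omega_\infty$ of the respective components exist and have no atoms [17, Section 4.3]. Put $\nu=(\omega_0+\omega_\infty)/2$, and realize $d\mu=|\chi|^{-2}d\nu$ as above. Then $w=\chi(M)b$ is a unit vector.

For $p\in\mathscr P_k$, the function $f=p/\chi$ is analytic near the closure of $\Omega$. Therefore
$$w^*p(M)b=\int f\,d\nu=\frac{f(0)+f(\infty)}2$$
and
$$|f(0)-f(\infty)|\le2\int|f|\,d\nu\le2\Big(\int|f|^2d\nu\Big)^{1/2}=2\|p(M)b\| .$$
Equality throughout would force $f$ to have constant modulus and constant argument $\omega_0$-almost everywhere. The rational function $f$ would then be constant. The left-hand side would vanish, giving $p=0$. So the converse part of Proposition 2.2 applies. ∎

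By placing all $k$ points at one fixed location, we keep every optimal Ritz value a fixed distance from the spectrum, although some eigenvalue has weight at least $1/(k+1)$. In particular, it is essential in Theorem 3.1 that the curve enclose the origin.

Using only one of the two harmonic measures, as in the Bernstein–Szegő construction on the circle, shows what goes wrong with the two standard test spaces.

**Example 5.1** Let $E=\Gamma$ be any Jordan curve around the origin. Let $\chi$ have $k$ arbitrary zeros inside $\Gamma$, and realize $|\chi|^{-2}d\omega_\infty$. For $p\in\mathscr P_{k-1}$,
$$(\chi(M)b)^*p(M)b=(p/\chi)(\infty)=0 .$$
So these zeros are the classical Ritz values.

Similarly, let the zeros be arbitrary points outside $\Gamma$, and realize $|\chi|^{-2}d\omega_0$. Then $\chi(M)b\perp M\mathscr K_k$, so they are the harmonic Ritz values. Thus, already for normal matrices, neither (1.3) nor (1.4) holds for either method on any such curve.

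## Conclusions

The optimal test space of [12] controls the Ritz values from the origin and from infinity at the same time, whereas each standard test space controls them from only one of these points. For diagonalizable matrices with spectrum on a $C^2$ Jordan curve around the origin, this gives dimension-free convergence from every starting vector, to all eigenvalues of non-negligible weight. No linear systems with $M$ are solved.

The rate $k^{-1/2}$ and the dependence on the eigenvector condition number were shown to be sharp on circles. Sharpness on every individual curve was not addressed. For general compact sets, convergence to the outer eigenvalues is guaranteed when there is no interior and no hole other than one around the origin. In all other cases the method can miss the spectrum entirely. Eigenvalues lying inside the hole, restarting and rounding errors were not considered.
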